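# Exact Inference after Covariate Selection and Balancing with an Embedded Simple Randomized Trial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive randomization can use accumulating outcomes to decide which covariates to balance. Existing theory for such trials relies on a correct model or restricts how the selection may change. In this article, we show that every sequentially randomized trial contains a subsample that coincides with a trial run under simple randomization. The subsample can be identified from the recorded allocation rules, without knowledge of the population. Hence any analysis that is valid under simple randomization remains valid, in finite samples, under any selection rule and in any dimension. For minimization, and for designs whose selected set settles, only $O_p(\sqrt n)$ of the $n$ patients are left out, which is the optimal order. For arbitrary selection rules, a small change to the coin guarantees that $o(n)$ patients are left out, and the efficiency bound is attained. Some change is necessary: one rotating false positive can make the difference in means inconsistent, even under a correct linear model.

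## 1 Introduction

Clinical trials often assign treatments so that the arms remain comparable on prognostic covariates. Covariate-adaptive randomization (CAR) does this sequentially, usually by tilting a coin toward the arm that reduces an imbalance measure (Efron, 1971; Pocock and Simon, 1975; Hu and Hu, 2012; Ma et al., 2024). When the prognostic covariates are unknown, Guo, Liu and Xia (2024) propose ARCS, which repeatedly selects covariates from the observed outcomes and balances the current selection over all enrolled patients. They prove that the difference in means is efficient under a sparse linear model with exact recovery of the support. They leave open how to conduct model-robust inference after ARCS.

Even with fixed covariates, inference under CAR has been developed for particular designs and estimators, and is mostly asymptotic (Shao et al., 2010; Bugni et al., 2018; Ye et al., 2022). Outcome-driven selection adds a further difficulty, and three approaches are available.

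- Randomization tests are exact, but they concern a sharp null hypothesis and require rerunning the selection (Simon and Simon, 2011).
- Martingale methods weight by the current assignment probabilities (Hadad et al., 2021). With a coin of bias $0.85$, inverse weighting nearly doubles the residual variance.
- Zhang, Ma and Xin (2026), the closest work, obtain robust asymptotic inference for the average treatment effect when a learned scalar score is balanced. The score is frozen during each of a fixed number of stages, and the imbalance restarts at each stage.

In this article, we reduce the problem to simple randomization. The analyst gives each patient a height, computed from the recorded allocation rules and independent exponential variables. The patients below a computable level, sorted by height, are the initial terms of an i.i.d. sequence from a simple randomized trial. We call them the embedded simple trial (EST). The reduction does not depend on the estimand, the outcome type or the statistic. It allows the selection to be unstable, or to be made by an unblinded committee.

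The probabilistic tool is the soft local time construction of Popov and Teixeira (2015), who use it to couple Markov chains through a common Poisson process. Our observation is that the construction can be inverted from the data. It involves the unknown population only through density ratios, and in a randomized trial these are the known assignment probabilities.

Related ideas appear elsewhere. Within a discrete stratum and arm, successive outcomes are i.i.d. (Melfi and Page, 2000; Bugni et al., 2018). Replay by rejection sampling (Li et al., 2011) gives exact samples but discards a constant fraction, 70% for a coin of bias $0.85$. Haghtalab et al. (2021) place an adaptive sequence inside a larger i.i.d. sample, which is the direction opposite to the one needed for inference. Armstrong (2022) and Li and Simchi-Levi (2026) give efficiency bounds for adaptive designs. Our results compare the whole experiments, for all parameters at once.

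Section 2 describes the procedure and Section 3 gives its properties. Section 4 presents an example in which reselection causes inconsistency, and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Notations

We write $|u|$ for the Euclidean norm, $u_+=\max(u,0)$ and $\mathrm{sign}(0)=0$. The covariate law is $P$, and $\|\cdot\|_2$ is the norm of $L^2(P)$. Total variation distance is denoted by $\mathrm{TV}$. The constants $c,C$ may change from line to line.

## 2 Framework

The patients $(X_i,Y_i(0),Y_i(1))$ are i.i.d. from an unknown law $\mathbb P$ on a standard Borel space. The outcome may be a vector of endpoints. Patient $i$ receives treatment $T_i\in\{0,1\}$, and we observe $O_i=(X_i,T_i,Y_i(T_i))$. The arm sizes are $n_1$ and $n_0$.

Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, which we call clocks. Let $U$ collect any external randomness. The clocks, $U$ and the patients are independent. Put $\mathcal F_i=\sigma(U,O_j,\xi_j:j\le i)$ and $S_i=\xi_1+\dots+\xi_i$.

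A *sequential design* fixes an $\mathcal F_{i-1}$-measurable rule $\pi_i(t\mid x)$ before patient $i$ is seen, and then draws $T_i$ from $\pi_i(\cdot\mid X_i)$. Let $Q$ be the law of one observation under a fair coin. Given $\mathcal F_{i-1}$, the observation $O_i$ has the known density
$$g_i(x,t)=2\pi_i(t\mid x)$$
with respect to the unknown law $Q$. We also write $b_i(x)=2\pi_i(1\mid x)-1$.

In ARCS, an initial block of $N_0$ patients is randomized without regard to covariates. Afterwards,
$$b_i(x)=-\gamma\,\mathrm{sign}\langle\Lambda_{i-1,J_i},\phi(x_{J_i})\rangle,\qquad \Lambda_{i,J}=\sum_{k\le i}(2T_k-1)\phi(X_{k,J}).\tag{2.1}$$
Here $\phi$ is a feature map, $\rho\in(1/2,1)$ is the bias of the coin, and $\gamma=2\rho-1$. Guo et al. choose $J_i$ by the Lasso. We allow any $\mathcal F_{i-1}$-measurable set.

The EST procedure has four steps.

1. Record the rules $\pi_i$ and draw the clocks. If the design does not use the clocks, they may be drawn after the trial.
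2. Define the *exposure* and the *height* of patient $i$ by
$$G_i(x,t)=\sum_{j\le i}\xi_jg_j(x,t),\qquad V_i=G_i(X_i,T_i).$$
3. Choose an $\mathcal F_n$-measurable *floor* $h_n$ with $h_n\le G_n(x,t)$ for all $(x,t)$. Retain the $M_n$ patients with $V_i\le h_n$, and sort them by increasing height.
4. Analyze the sorted patients by a prespecified method intended for simple randomization.

Setting $D_i(x)=\sum_{j\le i}\xi_jb_j(x)$, we have
$$G_n(x,t)=S_n+(2t-1)D_n(x).\tag{2.2}$$
The best floor is therefore $S_n-\sup_x|D_n(x)|$. Any upper bound for the supremum may be used instead.

**Remark 1.** The procedure evaluates past rules at the covariates of later patients, but never reruns the selection. The method in step 4 may select covariates itself. It must be a function of the retained sample, so it should not import the sets $J_i$ chosen during the trial.

**Special case 1 (Minimization and ARCS-COV).** With a fixed set $J$ and weighted indicators of the covariate margins, (2.1) is the Pocock–Simon procedure with squared imbalances. With $\phi(x)=(\sqrt{w_0},\sqrt{w_1}x^\top,\sqrt{w_2}\,\mathrm{vec}(xx^\top)^\top)^\top$, it is ARCS-COV.

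**Special case 2 (Other allocation schemes).** Theorem 1 below uses only that $g_i$ is a known density. It thus covers several arms and any positive reference allocation $\pi^*$, with $g_i=\pi_i/\pi^*$. It also covers ARCS-M, which assigns pairs to opposite arms. There the unit is a pair, and the treatment is its orientation.

For erratic selection rules we add a *guard*. Fix $H\ge0$, and let $b_i^\circ$ be the rule proposed by ARCS, or by any other design. The guarded design uses
$$b_i(x)=\begin{cases}0,&\text{if }|D_{i-1}(x)|>H\text{ and }b_i^\circ(x)D_{i-1}(x)>0,\\ b_i^\circ(x),&\text{otherwise.}\end{cases}\tag{2.3}$$
In words, it tosses a fair coin when patients with covariates $x$ have already been favored too long in the proposed direction. Computing $D_{i-1}(X_i)$ takes one pass through the stored rules.

## 3 Theoretical results

### 3.1 Properties of EST

**Theorem 1 (Exact embedding).** *For every $\mathbb P$ and every sequential design, the trial can be realized on a probability space that also carries*

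- *an i.i.d. sequence $O_1^*,O_2^*,\dots$ with law $Q$, and*
- *the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process, independent of that sequence,*

*such that the following holds almost surely for all $n$. We have $M_n=\#\{k:\Gamma_k\le h_n\}$, and the retained patients, sorted by height, are $O_1^*,\dots,O^*_{M_n}$.*

The number $M_n$ may depend on the outcomes. The next result gives three ways to allow for this.

**Corollary 1 (Model-robust inference).** *Let $\theta(\mathbb P)$ be any parameter. Let $\mathcal C_m$ be a confidence set whose non-coverage probability is at most $\alpha$ for $m$ i.i.d. observations from $Q$. Under every sequential design:*

*(a) Fix $n$ and $m$. Apply $\mathcal C_m$ to the first $m$ retained patients if $M_n\ge m$, and report the whole parameter space otherwise. The non-coverage probability is at most $\alpha$. The output is within total variation distance $\Pr(M_n<m)$ of its law under simple randomization.*

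*(b) Enroll until $N_m=\min\{n:M_n\ge m\}$. If $N_m<\infty$ almost surely, the first $m$ retained patients have exactly the law $Q^m$.*

*(c) If the sets $\mathcal C_k$ cover $\theta(\mathbb P)$ simultaneously for all $k$ with probability at least $1-\alpha$, then $\mathcal C_{M_n}$ has coverage at least $1-\alpha$.*

The same statements hold for tests. Permutation and rank tests thus keep their exact levels. Methods with asymptotic justification inherit the error they have under simple randomization, uniformly over designs.

Validity therefore needs no condition on the design. It remains to determine how many patients are retained. We first consider ARCS without the guard.

**Assumption 1.** There are a set $J$ and integers $r_n\ge N_0$ such that:

(i) $\Pr(J_i=J\text{ for all }r_n<i\le n)\to1$.

(ii) The law of $\phi=\phi(X_J)$ does not vary with $n$, and $E|\phi|^2<\infty$. In suitable linear coordinates on its span, $\phi=(\phi^d,\phi^c)\in\mathbb Z^{q_1}\times\mathbb R^{q_2}$, and the support of $\phi^d$ generates $\mathbb Z^{q_1}$. For some $k$, the sum $W_k$ of $k$ independent copies of $\phi$ with fair random signs has a law that is not singular with respect to the product of counting and Lebesgue measure.

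**Remark 2.** The set $J$ need not be correct, and the total number of covariates is unrestricted. Minimization satisfies the assumption with $r_n=0$ and $q_2=0$.

Condition (ii) is an irreducibility condition of the kind used by Ma et al. (2024). It holds for ARCS-COV with positive weights if $X_J$ has a density and finite fourth moments. To see this, take $\phi^d=1$ and let $\phi^c$ list the monomials of degrees one and two. No nontrivial combination of these is constant. Hence the polynomial map $(x_1,\dots,x_k)\mapsto\sum_j\phi^c(x_j)$ has a derivative of full rank almost everywhere when $k$ is large.

**Theorem 2.** *Suppose that (2.1) is used, Assumption 1 holds and $h_n$ is the best floor. Then*
$$\max_{i\le n}\sup_x|D_i(x)|=O_p(\sqrt n+r_n),\qquad n-M_n=O_p(\sqrt n+r_n).$$

Condition (i) can fail in practice, for example when cross-validation keeps admitting and removing false positives. The guard removes the need for it.

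**Theorem 3 (Arbitrary selection).** *Under (2.3), the number $h_n=S_n-H-\max_{i\le n}\xi_i$ is a floor. With this floor, for every $\mathbb P$ and every sequence of proposed rules:*

*(a) $\Pr(M_n<n-H-3u)\le2e^{-u^2/(2n)}+ne^{-u}$ for all $u>0$.*

*(b) $EN_m\le m+H+4\log(4m+4H+30)$.*

*(c) $\big[E\{\sum_{i\le n}(2T_i-1)f(X_i)\}^2\big]^{1/2}\le(H+3\sqrt n)\|f\|_2$ for all $f\in L^2(P)$.*

*(d) If the unguarded trial satisfies the conditions of Theorem 2 and $H/(\sqrt n+r_n)\to\infty$, then the guarded and unguarded trials coincide with probability tending to one.*

Parts (a)–(c) do not involve the dimension, the feature map or the number of reselections. With $H=n^{2/3}$, only $O_p(n^{2/3})$ patients are left out, whatever is selected. By (d), this guard is inactive when the selection settles within $o(n^{2/3})$ patients, so the balance of ARCS is then preserved.

The next result shows that EST cannot be improved in order. For its second part, fix $\mathbb P$, a covariate set $B$, an arm $t$ and an outcome value $y^\dagger$ of probability zero. Let $\mathbb P_\theta$ be the law obtained by replacing $Y(t)$ by $y^\dagger$ with probability $\theta$ when $X\in B$. Let $Q_\theta$ be the corresponding law under a fair coin.

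**Theorem 4 (Optimality).** *(a) Suppose that $n_1-n_0=o_p(\sqrt n)$. If some rule picks $m$ of the $n$ patients with a joint law within $o(1)$ of $Q^m$ in total variation, then $(n-m)/\sqrt n\to\infty$.*

*(b) Suppose that $m/n\to c$. Suppose that some randomized map from the trial record has output within $o(1)$ of $Q_\theta^m$ under $\mathbb P_\theta$, for $\theta=u/n$ and every fixed $u\ge0$. Then, under $\mathbb P$,*
$$\frac1n\int_BG_n(x,t)\,dP(x)\ge cP(B)-o_p(1).$$

When $r_n=O(\sqrt n)$, Theorem 2 shows that the condition in (a) is also sufficient. Part (b) concerns all possible transformations of the data. If $G_n/n$ converges uniformly in probability to a nonrandom function $\bar g$, then EST retains the fraction $\inf\bar g$. No method can produce more than the essential infimum of $\bar g$.

The target of the reduction need not be simple randomization.

**Proposition 1 (Comparison of designs).** *Consider two sequential designs with exposures $G$ and $G'$, the second given by a known algorithm. There is a randomized map, not depending on $\mathbb P$, that turns the record of $n$ patients under the first design into a trial of $m$ patients under the second. For every $v$, its total variation error is at most*
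$$\Pr(\inf G_n<v)+\Pr(\sup G'_m>v).$$

Simple randomization has $G_n\equiv S_n$, and guarded designs have $|G_n-S_n|\le H+\max_{i\le n}\xi_i$. Any of these designs can therefore be converted into any other when $(n-m-2H)/\sqrt n\to\infty$, with vanishing error uniformly over all $\mathbb P$. In particular, a guarded ARCS trial with $H=o(n)$ lies between simple randomized trials of sizes $n-o(n)$ and $n+o(n)$, in Le Cam's comparison of experiments.

### 3.2 Treatment Effect Estimation

Let the outcome be real, and put $\mu_t(x)=E\{Y(t)\mid X=x\}$ and $\tau=E\{Y(1)-Y(0)\}$. For working regressions $\nu=(\nu_0,\nu_1)$, define
$$A_\nu(O)=\nu_1(X)-\nu_0(X)+2(2T-1)\{Y-\nu_T(X)\}.$$
Split the first $m$ retained patients into two halves. Evaluate $A_{\hat\mu}$ on each half, with $\hat\mu$ fitted on the other. Let $\hat\tau$ and $\hat v$ be the sample mean and variance of these $m$ values. This is the usual cross-fitted estimator (Wager et al., 2016; Chernozhukov et al., 2018). The law $\mathbb P$ may vary with $n$.

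**Theorem 5 (Optimal precision).** *Suppose that $m/n\to1$ and $\Pr(M_n\ge m)\to1$. Suppose that, under i.i.d. sampling, $\|\hat\mu_t-\nu_t\|_2\to0$ in probability for nonrandom functions $\nu_t$. Let $Y(t)$ and $\nu_t(X)$ have bounded fourth moments, and let $v=\mathrm{Var}_Q(A_\nu)$ be bounded away from zero. Then*
$$\sqrt{n/\hat v}\,(\hat\tau-\tau)\stackrel d\to\mathcal N(0,1),\qquad\hat v-v\stackrel p\to0.$$
*If $\nu=\mu$, then $v$ is the efficiency bound of Hahn (1998) for equal allocation, and*
$$\hat\tau=\frac1n\sum_{i=1}^nA_\mu(O_i)+o_p(n^{-1/2}).\tag{3.1}$$

By Theorem 3, the first condition holds for every selection rule if $H=o(n)$ and $m=\lfloor n-H-3n^{2/3}\rfloor$. The working regressions may be wrong, and the variance is then the same as under simple randomization.

Under the linear model of Guo et al., any prediction-consistent fit gives their optimal variance $4\sigma_\varepsilon^2$, with no minimum signal strength or support recovery. The sum in (3.1) runs over all enrolled patients. Thus, with a consistent fit, the estimate does not depend to first order on who is left out.

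## 4 An Example with Unstable Selection

One might hope that ARCS is safe whenever the selected set contains the influential covariates. This is false.

Let $\sigma$ be a fair sign. Let $(x_1,x_2,x_3)$ be $\sigma$ times a uniformly random permutation of $(-8,1,1)$. Let $x_0=\sigma\eta$, where $\eta$ equals $1$ with probability $3/4$ and $-1$ otherwise. The sign, the permutation and $\eta$ are independent. These four covariates are bounded and centered, with a nonsingular covariance matrix. The outcome is
$$Y(t)=\tau t+x_0+\varepsilon,$$
with independent standard normal noise. The selected set runs through $\{0,1\},\{0,2\},\{0,3\}$ cyclically, changing after each batch of $N$ patients. It always consists of the true covariate and one false positive.

**Proposition 2.** *Use ARCS-COV without the guard, with any fixed $N_0$, $N$, $\rho\in(1/2,1)$, $w_1>0$ and $w_0,w_2\ge0$. With positive probability, the difference in means converges to $\tau-\gamma/3$, and the proportion treated among patients with $\sigma=1$ converges to $(1-\gamma/3)/2$.*

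Each step favors a reduction of the imbalance currently selected. It raises the other two false-positive imbalances by more, so all of them grow linearly. The example uses a prespecified rotation and not the Lasso, but it shows that screening alone cannot justify ARCS.

By Theorem 4(b), no transformation recovers a simple trial of size $n-o(n)$ from this design. Corollary 1 still gives valid inference. With a guard $H=o(n)$, Theorem 3 restores both the sample size and the consistency of the difference in means.

## 5 Conclusion

We have shown that model-robust inference after adaptive covariate selection reduces exactly to inference under simple randomization. The reduction is valid for every sequential design. It costs the optimal order $\sqrt n$ of patients for minimization, and a vanishing fraction for any guarded design with $H=o(n)$.

The results have limits. Patients must be i.i.d., which excludes time trends, and each rule must be fixed before the next patient is seen. The analysis uses auxiliary randomness, so its seed should be fixed in advance and kept from those who select covariates. The constant in Theorem 2 depends on the features, and the loss may be appreciable in small trials. Finally, we have not determined whether the Lasso itself can produce the instability of Section 4.

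## Appendix: Proof of the Main Results

### A.1 Proofs of Theorem 1, Corollary 1 and Proposition 1

The following lemma is the basic step of the soft local time method (Popov and Teixeira, 2015). We include its proof.

**Lemma 1.** *Let $\Pi$ be a Poisson process of points $(o,v)$, $v>0$, with intensity $Q(do)\,dv$. Let $g$ be a probability density with respect to $Q$. The minimum $\xi$ of $v/g(o)$ over $\Pi$ is attained at a unique point $(O,V)$. Let $\Pi'$ consist of the other points, each moved to $(o,v-\xi g(o))$. Then $\xi$, $O$ and $\Pi'$ are independent, $\xi$ is standard exponential, $O$ has law $g\,dQ$, and $\Pi'$ has the law of $\Pi$.*

*Proof.* The points with $g(o)=0$ are independent of the rest and do not move. The map $(o,v)\mapsto(o,v/g(o))$ sends the rest to a Poisson process with intensity $g(o)Q(do)\,dv$. This is a unit-rate process on the half-line with i.i.d. marks of law $g\,dQ$. Its first arrival time, its first mark and the process restarted at that time are independent, and the restarted process has the original law. Mapping back proves the claim. ∎

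**Proof of Theorem 1.** Take a process $\Pi_0$ as in Lemma 1, independent of $U$. At step $i$, compute $g_i$ from $U$ and $(O_j,\xi_j)_{j<i}$ as the design prescribes. Apply the lemma to $\Pi_{i-1}$ and $g_i$, which gives $\xi_i$, $O_i$ and $\Pi_i$. We call this *sweeping* $\Pi_0$ with the design.

By induction, $\Pi_i$ is independent of $\mathcal F_i$ and has the law of $\Pi_0$. Given $\mathcal F_{i-1}$, the variables $O_i$ and $\xi_i$ are therefore independent, with laws $g_i\,dQ$ and standard exponential. These are their conditional laws in the actual trial, so the sweep realizes the trial together with its clocks.

After $i$ steps, every remaining point has been lowered by $G_i(o)$. The point removed at step $i$ thus had original height $G_i(O_i)=V_i$. Every point remaining after $n$ steps had original height greater than $G_n(o)$. Hence
$$\{(O_i,V_i):i\le n\}=\{(o,v)\in\Pi_0:v\le G_n(o)\}.\tag{A.1}$$
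Since $h_n\le G_n$ everywhere, the retained patients are exactly the points of $\Pi_0$ with $v\le h_n$. List all points of $\Pi_0$ by height as $(O_k^*,\Gamma_k)$. They form a unit-rate Poisson process with i.i.d. marks of law $Q$. ∎

**Proof of Corollary 1.** In (a), non-coverage implies $\theta(\mathbb P)\notin\mathcal C_m(O_1^*,\dots,O_m^*)$. The output equals this set unless $M_n<m$. In (b), the sample is $(O_1^*,\dots,O_m^*)$ almost surely. In (c), non-coverage implies that $\theta(\mathbb P)\notin\mathcal C_k(O_1^*,\dots,O_k^*)$ for some $k$. ∎

**Proof of Proposition 1.** Sweep the same $\Pi_0$ with both designs, using independent external randomness. This realizes both trials.

The required map sweeps only the known points $(O_i,V_i)_{i\le n}$ with the second design, and returns an arbitrary output if none is available. Suppose that $G_m'\le G_n$ everywhere. By (A.1), all $m$ points removed by the genuine second sweep are then known points. At each step the minimizer over all points is also the minimizer over the known points, so the two sweeps agree. This event contains $\{\sup G_m'\le v\le\inf G_n\}$. ∎

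### A.2 Proof of Theorem 2

Consider the design that copies the given one for $r_n$ patients and uses $J$ thereafter. With common patients, coins and clocks, the two trials agree with probability tending to one. It suffices to study this second design.

For $i\ge r_n$, the imbalance $\Lambda_i=\Lambda_{i,J}$ is a Markov chain on $\mathbb Z^{q_1}\times\mathbb R^{q_2}$, independent of $(\xi_j)_{j>r_n}$. Its kernel commutes with $u\mapsto-u$. It also dominates $2(1-\rho)$ times the kernel of the fair walk $W_k$. Norms and inner products below are those of the original feature space.

**Step 1: return times.** By Assumption 1(ii), $\phi$ lies in no proper subspace of the span of the state space. Hence $E|\langle u,\phi\rangle|\ge c|u|$. For $|u|$ larger than some $R$,
$$E(|\Lambda_{i+1}|^2\mid\Lambda_i=u)-|u|^2=-2\gamma E|\langle u,\phi\rangle|+E|\phi|^2\le-c|u|.$$
Jensen's inequality then gives $E(|\Lambda_{i+1}|\mid\Lambda_i=u)\le|u|-c/2$.

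Let $\zeta$ be the time needed to reach $K=\{|u|\le R\}$. Optional stopping gives $E_u\zeta\le C|u|$ and $E_u\sum_{i<\zeta}|\Lambda_i|\le C|u|^2$. By the Markov property,
$$E_u\zeta^2\le2E_u\sum_{i<\zeta}E_{\Lambda_i}\zeta\le C|u|^2.\tag{A.2}$$

**Step 2: a symmetric minorization.** Let $\lambda$ be the product of counting and Lebesgue measure. The law of some $W_k$ dominates $f\,d\lambda$ for a bounded, symmetric, nonzero $f\ge0$. The convolution $f*f$ is continuous and positive at zero. By repeated convolution, for every ball $B\subset\mathbb R^{q_2}$ centered at zero, the law of some $W_l$ dominates a positive multiple of $\lambda$ on $\{0\}\times B$.

The points of $K$ have finitely many discrete parts. From each, the fair walk can reach discrete part zero, with bounded continuous part, in finitely many steps with positive probability.

Let $\omega$ be the uniform law on $\{0\}$ times the unit ball, or the point mass at zero if $q_2=0$. We conclude that there are $\delta>0$ and bounded integers $k(u)=k(-u)\ge1$ such that, from any $u\in K$, the law of the chain after $k(u)$ steps dominates $\delta\omega$.

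**Step 3: regeneration.** We use the standard splitting construction (Nummelin, 1978). On reaching $u\in K$, start an attempt of $k(u)$ steps. With probability $\delta$ it succeeds, and its endpoint is drawn from $\omega$. Otherwise the endpoint is drawn from the residual law. The intermediate states are drawn from their conditional law given the two endpoints. The next attempt starts at the next visit to $K$.

Let $R_1<R_2<\cdots$ be the ends of the successful attempts. Cycle $c$ consists of the pairs $(\Lambda_{i-1},\xi_i)$ with $R_c<i\le R_{c+1}$. The cycles have three properties.

- They are identically distributed, and cycles with indices of the same parity are independent. Indeed, $\Lambda_{R_{c+1}}$ is independent of the history up to the start of the attempt that ends at $R_{c+1}$.
- The law of a cycle is unchanged when all its states are negated, because $\omega$ and the construction are symmetric.
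- The length of a cycle has a finite second moment. By (A.2), an attempt together with the subsequent wait has a bounded conditional second moment. The number of attempts is geometric, so Minkowski's inequality applies.

Similarly, $ER_1\le r_n+C(1+E|\Lambda_{r_n}|)\le C(1+r_n)$.

**Step 4: a uniform bound.** Put $s_i(z)=\mathrm{sign}\langle\Lambda_{i-1},z\rangle$ and
$$B_c(z)=\sum_{R_c<i\le R_{c+1}}\xi_is_i(z),\qquad L_c=\sum_{R_c<i\le R_{c+1}}\xi_i.$$
Then $EL_c^2\le C$, and
$$\max_{i\le n}\sup_x|D_i(x)|\le S_{R_1}+\max_{c\le n}L_c+\sum_{e\in\{0,1\}}\max_{k\le n}\sup_z\Big|\sum_{c\le k,\ c\equiv e\ (\mathrm{mod}\ 2)}B_c(z)\Big|.$$
The first two terms have expectations at most $C(1+r_n)$ and $C\sqrt n$.

For each parity, the processes $B_c$ are independent and symmetric. Lévy's inequality removes the maximum over $k$ at the cost of a factor two. We may then multiply the $B_c$ by independent fair signs and condition on the cycles. By Cauchy–Schwarz,
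$$\sum_c\{B_c(z)-B_c(z')\}^2\le\sum_cL_c\sum_{R_c<i\le R_{c+1}}\xi_i\{s_i(z)-s_i(z')\}^2.$$
The right side is $\sum_cL_c^2$ times a squared $L^2$ distance, under a probability measure, between two functions of the form $\mathrm{sign}\langle\cdot,z\rangle$.

These functions are differences of indicators of half-spaces in dimension $q=q_1+q_2$. Their $\epsilon$-covering numbers are therefore at most $(C/\epsilon)^{Cq}$ under every probability measure. Dudley's entropy inequality bounds the conditional expectation of the supremum by $C(q\sum_{c\le n}L_c^2)^{1/2}$; for both facts see van der Vaart and Wellner (1996, Sections 2.2 and 2.6). Taking expectations proves the first claim.

Finally, $h_n=S_n-\sup_x|D_n(x)|=n+O_p(\sqrt n+r_n)$, and $0\le h_n\le S_n$. The Poisson counting function satisfies $\sup_{v\le2n}|\#\{k:\Gamma_k\le v\}-v|=O_p(\sqrt n)$. Theorem 1 now gives the second claim. ∎

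### A.3 Pro of Theorem 3

Write $\xi_{(i)}=\max_{j\le i}\xi_j$. If $|D_{i-1}(x)|\le H$, then $|D_i(x)|\le H+\xi_i$. Otherwise the increment vanishes or has the sign opposite to $D_{i-1}(x)$, so $|D_i(x)|\le\max\{|D_{i-1}(x)|,\xi_i\}$. By induction,
$$|D_i(x)|\le H+\xi_{(i)}\quad\text{for all }i\text{ and }x.\tag{A.3}$$
By (2.2), $h_n$ is a floor.

(a) Put $v=n-H-2u$, which we may assume positive. We have $h_n\ge v$ unless $S_n<n-u$ or $\xi_{(n)}>u$. These events have probabilities at most $e^{-u^2/(2n)}$ and $ne^{-u}$. When $h_n\ge v$, Theorem 1 gives $M_n\ge\#\{k:\Gamma_k\le v\}$. This Poisson variable is below $v-u$ with probability at most $e^{-u^2/(2v)}\le e^{-u^2/(2n)}$.

(b) Consider the bounded stopping time $N=\min(N_m,n)$. Since $M_{N-1}<m$, we have $h_{N-1}<\Gamma_m$, and so $S_N\le\Gamma_m+H+2\xi_{(N)}$. Wald's identity gives $ES_N=EN$. Together with Jensen's inequality, it also gives
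$$\exp(E\xi_{(N)}/2)\le E\sum_{i\le N}e^{\xi_i/2}=2EN.$$
Hence $EN\le m+H+4\log(2EN)$. Since $4\log(2y)\le y/2+7.5$ for $y>0$, we get $EN\le2m+2H+15$. Substitute this into the logarithm and let $n\to\infty$.

(c) Let $a_i=\int b_if\,dP$. The variables $(2T_i-1)f(X_i)-\xi_ia_i$ are martingale differences. Their conditional second moment is $\|f\|_2^2-2a_i^2+2a_i^2=\|f\|_2^2$. By (A.3),
$$\Big|\sum_{i\le n}\xi_ia_i\Big|=\Big|\int D_nf\,dP\Big|\le(H+\xi_{(n)})\|f\|_2.$$
The claim follows from $E\xi_{(n)}^2\le2n$.

(d) With common patients, coins and clocks, the two trials agree as long as $\sup_x|D_i(x)|\le H$. Apply Theorem 2. ∎

### A.4 Proof of Theorem 4

(a) The arm sizes in the subsample differ by at most $n-m+|n_1-n_0|$. Suppose that $n-m\le C\sqrt n$ along a subsequence. The difference is then at most $(C+1)\sqrt n$ with probability tending to one. This contradicts the central limit theorem under $Q^m$.

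(b) Let $Z$ be the number of patients with $X_i\in B$ and $T_i=t$. The trials under $\mathbb P$ and $\mathbb P_\theta$ can be coupled to agree until the first replaced outcome is observed. Their total variation distance is thus at most $1-E(1-\theta)^Z$, with the expectation under $\mathbb P$. The event that $y^\dagger$ appears gives
$$\mathrm{TV}(Q^m,Q^m_\theta)\ge1-\{1-\theta P(B)/2\}^m.$$
A randomized map cannot increase total variation. Taking $\theta=u/n$, we obtain
$$E(1-u/n)^Z\le e^{-ucP(B)/2}+o(1).$$
By Markov's inequality, $\limsup\Pr\{Z/n\le cP(B)/2-\epsilon\}\le e^{-u\epsilon}$ for every $\epsilon>0$. Letting $u\to\infty$ gives $Z/n\ge cP(B)/2-o_p(1)$.

Finally, $Z-\frac12\int_BG_n(x,t)\,dP(x)$ is a sum of $n$ martingale differences with bounded variances, so it is $O_p(\sqrt n)$. ∎

### A.5 Proof of Theorem 5

By Theorem 1, we may compute $\hat\tau$ and $\hat v$ from $O_1^*,\dots,O_m^*$. For every fixed $\nu$, we have $E_QA_\nu=\tau$. Given the training half, the variables $(A_{\hat\mu}-A_\nu)(O_k^*)$ in the other half are therefore i.i.d. and centered. Their variance is at most $C\sum_t\|\hat\mu_t-\nu_t\|_2^2=o_p(1)$. Hence
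$$\hat\tau=\frac1m\sum_{k\le m}A_\nu(O_k^*)+o_p(n^{-1/2}),\qquad\hat v=v+o_p(1).$$
Lyapunov's theorem gives the normal limit. When $\nu=\mu$,
$$v=\mathrm{Var}\{\mu_1(X)-\mu_0(X)\}+2\sum_tE\,\mathrm{Var}\{Y(t)\mid X\},$$
which is Hahn's bound.

To prove (3.1), put $\psi=A_\mu-\tau$ and $z=m-n^{2/3}$. The event $\mathcal E=\{h_n\ge z\}$ has probability tending to one, because $M_n\ge m$ implies $h_n\ge\Gamma_m$. On $\mathcal E$,
$$\sum_{i\le n}\psi(O_i)=\sum_{k:\Gamma_k\le z}\psi(O_k^*)+R,\qquad R=\sum_{i\le n}\psi(O_i)1\{V_i>z\}.$$
The number of terms in the first sum on the right is $m+O_p(n^{2/3})$, and it is independent of the marks. That sum therefore equals $\sum_{k\le m}\psi(O_k^*)+o_p(\sqrt n)$. It remains to show that $R=o_p(\sqrt n)$.

Define the functions
$$\delta_i=(G_i-z)_+-(G_{i-1}-z)_+,\qquad e_i=g_i\exp\{-(z-G_{i-1})_+/g_i\},$$
with $e_i=0$ where $g_i=0$. Since $\xi_i$ is exponential, we have pointwise
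$$E(\delta_i\mid\mathcal F_{i-1})=e_i,\qquad E(\delta_i^2\mid\mathcal F_{i-1})=2g_ie_i\le4e_i.$$
Also, for $l=1,2$,
$$E[\psi(O_i)^l1\{V_i>z\}\mid\mathcal F_{i-1}]=\int\psi^le_i\,dQ.$$
Thus $R-\int\psi\,(G_n-z)_+\,dQ$ is a sum of martingale differences. Its second moment is at most
$$10\sum_{i\le n}E\int\psi^2e_i\,dQ=10E\int\psi^2(G_n-z)_+\,dQ.$$
By (2.2), $(G_n-z)_+\le2|S_n-z|+2S_n1_{\mathcal E^c}$, so this is $o(n)$.

On $\mathcal E$, we have $(G_n-z)_+=G_n-z$. Moreover, $E_Q(\psi\mid X,T)=\mu_1(X)-\mu_0(X)-\tau$ does not depend on $T$. By (2.2),
$$\int\psi\,(G_n-z)\,dQ=(S_n-z)\int(\mu_1-\mu_0-\tau)\,dP=0.$$
Hence $R=o_p(\sqrt n)$. ∎

### A.6 Proof of Proposition 2

Let $j_i$ be the false positive in use for patient $i$. Consider the auxiliary design with the same initial block and, afterwards, $b_i(x)=-\gamma\,\mathrm{sign}(x_{j_i})$. We have
$$\sum_{j=1}^3\mathrm{sign}(x_j)=\sigma,\qquad E(\sigma x_0)=\tfrac12,\qquad E(\sigma x_j)=-2\quad(j=1,2,3).$$
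Under the auxiliary design, the strong law gives, for every function $f$ on the finite covariate space,
$$\frac1n\sum_{i\le n}(2T_i-1)f(X_i)\to-\frac\gamma3E\{\sigma f(X)\}\quad\text{almost surely.}$$
The limit is $2\gamma/3$ for $x_1,x_2,x_3$ and $-\gamma/6$ for $x_0$. It is zero for the constant and for all quadratic monomials. The two limits in the proposition therefore hold almost surely under the auxiliary design.

Moreover, for all $x$ and $j$,
$$n^{-1}\langle\Lambda_{n,\{0,j\}},\phi(x_{\{0,j\}})\rangle\to w_1\gamma\left(\tfrac23x_j-\tfrac16x_0\right).$$
This limit has the sign of $x_j$, since $|x_j|\ge1=|x_0|$. Along almost every auxiliary path, the rule (2.1) thus eventually equals the auxiliary rule. Choose $n_*$ such that, with auxiliary probability at least $1/2$, the rules agree for all $i>n_*$ and the two limits hold. Call this event $\mathcal A$.

Consider the hybrid design that follows ARCS up to patient $n_*$ and the auxiliary rule afterwards. Its likelihood ratio relative to the auxiliary design is at least $\{(1-\rho)/\rho\}^{n_*}$, so it gives $\mathcal A$ positive probability. With common patients and coins, the hybrid design and ARCS produce the same path on $\mathcal A$. Hence $\mathcal A$ has positive probability under ARCS. ∎

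## References

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Bugni, F. A., Canay, I. A., and Shaikh, A. M. (2018). Inference under covariate-adaptive randomization. *Journal of the American Statistical Association*, 113:1784–1796.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21:C1–C68.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika*, 58:403–417.

Guo, Z., Liu, Y., and Xia, L. (2024). Covariate selection for optimizing balance with an innovative adaptive randomization approach. arXiv:2406.08968.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proceedings of the National Academy of Sciences*, 118:e2014602118.

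Haghtalab, N., Roughgarden, T., and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. *IEEE Symposium on Foundations of Computer Science*.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66:315–331.

Hu, Y. and Hu, F. (2012). Asymptotic properties of covariate-adaptive randomization. *The Annals of Statistics*, 40:1794–1815.

Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.

Li, L., Chu, W., Langford, J., and Wang, X. (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *ACM International Conference on Web Search and Data Mining*.

Ma, W., Li, P., Zhang, L.-X., and Hu, F. (2024). A new and unified family of covariate adaptive randomization procedures and their properties. *Journal of the American Statistical Association*, 119:151–162.

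Melfi, V. F. and Page, C. (2000). Estimation after adaptive allocation. *Journal of Statistical Planning and Inference*, 87:353–363.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:309–318.

Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. *Biometrics*, 31:103–115.

Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society*, 17:2545–2593.

Shao, J., Yu, X., and Zhong, B. (2010). A theory for testing hypotheses under covariate-adaptive randomization. *Biometrika*, 97:347–360.

Simon, R. and Simon, N. R. (2011). Using randomization tests to preserve type I error with response adaptive and covariate adaptive randomization. *Statistics & Probability Letters*, 81:767–772.

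van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wager, S., Du, W., Taylor, J., and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. *Proceedings of the National Academy of Sciences*, 113:12673–12678.

Ye, T., Yi, Y., and Shao, J. (2022). Inference on the average treatment effect under minimization and other covariate-adaptive randomization methods. *Biometrika*, 109:33–47.

Zhang, S., Ma, W., and Xin, J. (2026). Two-stage randomization with a learned balancing score: efficiency and robust inference. arXiv:2611.36996.
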